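\documentclass[10pt,twocolumn,twoside]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[noadjust]{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bn}{\mathbf{n}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bH}{\mathbf{H}}

\begin{document}

\title{Convergence of ISCC-based Over-the-Air Federated Edge Learning,
One Error at a Time}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a simpler proof of the convergence theorem of Wen
\emph{et al.} for over-the-air federated edge learning (Air-FEEL) with
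integrated sensing, communication, and computation (ISCC). Their proof, like
the standard analysis of mini-batch stochastic gradient descent, bounds the
variance of the aggregated gradient and then passes this bound to the loss
through a bias--variance decomposition. We show that neither step is needed.
A training round is viewed as an exact gradient step followed by the
individual sampling, sensing, and channel errors. By smoothness, each error
raises the expected loss by at most a fixed multiple of its own second moment.
Adding these costs proves the theorem with all of its constants, and no squared
norm of a sum is ever expanded. We also make explicit the conditions that the
original statement leaves tacit, and show by scalar examples why they are
needed.
\end{abstract}

\section{Introduction}

In over-the-air federated edge learning (Air-FEEL) with integrated sensing,
communication, and computation (ISCC), edge devices sense their own training
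data, compute gradients on it, and let the wireless channel add the gradients
by over-the-air computation (AirComp). The gradient that reaches the server is
thus corrupted by sampling, clutter, sensing noise, and channel noise. Wen
\emph{et al.} \cite[Theorem~1]{wen} quantified the joint effect of these four
errors. Working to first order in the sensing distortion, they bounded the
average squared gradient norm over $T$ rounds by an explicit quantity $G_T$ of
order $T^{-1/2}$, on which their resource allocation is based. A simpler proof
of this bound is the subject of the present paper.

\subsection{Related Works}

The proof in \cite{wen} has three stages. First, the squared error of the
aggregated gradient is expanded and its cross terms are removed, which gives a
variance bound \cite[Lemma~1]{wen}. Second, smoothness is applied to the whole
update, and the second moment of the aggregated gradient is split into squared
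mean and variance \cite[Lemma~2]{wen}. Third, the rounds are summed. The last
two stages are the analysis of nonconvex stochastic gradient descent (SGD) by
Ghadimi and Lan \cite[Theorem~2.1]{gl}; see also \cite[Sec.~4]{bcn}. This is
the simplest earlier route that we know. It takes a variance bound as input, so
it does not spare the first stage. Recent analyses of richer sensing models
\cite{klb1,klb2} also begin by bounding the second moment of the aggregated
perturbation.

Our argument combines two known ideas from other areas. Durmus, Majewski, and
Miasojedow \cite[Eq.~(14) and Lemma~3]{dmm} split an iteration of Langevin
Monte Carlo into a gradient step and a Gaussian step, and use smoothness to
bound the cost of the latter. Inequality \eqref{eq:rule} below is their
estimate for a general zero-mean vector. Passing through independent summands
one at a time inside a smooth function goes back to Lindeberg \cite{lindeberg}.
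The version closest to ours is Nemirovski's proof of moment inequalities in
$\ell_r$ norms, as presented in \cite[Sec.~2.1]{dgvw}, where the smooth function
is a squared norm. Here it is the training loss itself. We are not aware of an
earlier proof of the theorem along these lines, but we claim neither ingredient
as new.

\subsection{Contributions}

The earlier proof is already elementary, and the gain lies in removing two of
its steps. The contributions are as follows.

\begin{itemize}
\item \textbf{Proof Without a Variance Bound}: We derive the theorem by chaining
the smoothness inequality along the individual errors
(Section~\ref{sec:conv}). The variance lemma and the bias--variance
decomposition both disappear. No external result is invoked, and the original
bound $G_T$ is obtained for every $T$ and for arbitrary time-varying batch sizes
and powers.

\item \textbf{Scope of the Theorem}: The statement in \cite{wen} tacitly involves
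an expectation, the first-order gradient model, uncorrelated errors, and powers
that do not vanish too fast. We show that none of these can simply be dropped
(Section~\ref{sec:scope}). This part is not used in the proof.
\end{itemize}

\section{System Model}\label{sec:model}

We recall the part of the model of \cite{wen} that enters the theorem. Latency
and energy budgets only restrict the choice of its parameters.

\subsection{ISCC-based Air-FEEL System}

A server and $K$ devices seek to minimize
\begin{equation}
F(\bw)=\frac1K\sum_{k=1}^K\E_{\bx\sim\mathcal P_k}\big[f(\bw;\bx)\big],
\quad \bw\in\mathbb R^N,
\end{equation}
where $f$ is the sample loss and $\mathcal P_k$ is the data distribution of
device $k$. From a fixed $\bw^{(0)}$, the server performs the updates
\begin{equation}\label{eq:update}
\bw^{(t+1)}=\bw^{(t)}-\alpha\,\tilde\bg^{(t)},\quad 0\le t<T,
\end{equation}
with learning rate $\alpha$. Here $\tilde\bg^{(t)}$ is its estimate of the true
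gradient $\bg^{(t)}=\nabla F(\bw^{(t)})$.

\subsection{Sensing Model}

In round $t$, device $k$ uses sensing power $P_{k,s}^{(t)}>0$ to collect
$b_k^{(t)}$ samples
\begin{equation}
\hat\bx_{k,i}^{(t)}=\bx_{k,i}^{(t)}+\bc_{k,i}^{(t)}
+\frac{\bn_{k,i}^{(t)}}{\sqrt{P_{k,s}^{(t)}}},\quad 1\le i\le b_k^{(t)}.
\end{equation}
The clean sample is $\bx_{k,i}^{(t)}\sim\mathcal P_k$. The clutter and the
sensing noise have zero mean, with $\E\|\bc_{k,i}^{(t)}\|^2=\delta_{k,c}^2$ and
$\E\|\bn_{k,i}^{(t)}\|^2=\delta_s^2$. The total batch size is
$b^{(t)}=\sum_k b_k^{(t)}\ge1$.

\subsection{Local Computation and Aggregation via AirComp}

Each sensed sample yields a gradient $\hat\bg_{k,i}^{(t)}$, specified in
\eqref{eq:linear} below. With receive power $\eta^{(t)}>0$, the server obtains
\begin{equation}\label{eq:agg}
\tilde\bg^{(t)}=\frac1{b^{(t)}}\sum_{k=1}^K\sum_{i=1}^{b_k^{(t)}}
\hat\bg_{k,i}^{(t)}+\frac{\bn_u^{(t)}}{\sqrt{\eta^{(t)}}},
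\end{equation}
where the channel noise has zero mean and $\E\|\bn_u^{(t)}\|^2=\delta_u^2$.

We call the clean samples, clutter vectors, and noise vectors the \emph{draws},
and take them to be independent. They need not be Gaussian. In \cite{wen} the
joint law is not specified, but all cross terms are taken to vanish;
Section~\ref{sec:dependent} covers this weaker condition as well. The batch
sizes and powers form an arbitrary given schedule, and $\E_t$ denotes
expectation conditional on the rounds before $t$.

\section{Convergence Analysis of ISCC-based Air-FEEL}\label{sec:conv}

This section states the four assumptions of \cite{wen} and gives the complete
proof.

\subsection{Assumptions and Gradient Approximation}

Let $\bg_{k,i}^{(t)}=\nabla_\bw f(\bw^{(t)};\bx_{k,i}^{(t)})$ be the gradient
on a clean sample, and let $\bH(\bw;\bx)$ be the Jacobian of
$\nabla_\bw f(\bw;\bx)$ with respect to $\bx$.

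\begin{assumption}[Bounded Mixed Derivative]\label{as:H}
$\|\bH(\bw;\bx)\|_{\mathrm F}\le A$ for all $\bw,\bx$. In particular,
$\|\bH(\bw;\bx)\bv\|\le A\|\bv\|$ for all $\bv$.
\end{assumption}

\begin{assumption}[Clean Sample Gradients]\label{as:g}
$\E_t\,\bg_{k,i}^{(t)}=\bg^{(t)}$ and
$\E_t\|\bg_{k,i}^{(t)}-\bg^{(t)}\|^2\le\sigma^2$.
\end{assumption}

\begin{assumption}[Lower Bound]\label{as:low}
$F(\bw)\ge F^*$ for all $\bw$.
\end{assumption}

\begin{assumption}[Smoothness]\label{as:smooth}
For some $L>0$ and all $\by,\bv$,
\begin{equation}\label{eq:smooth}
F(\by+\bv)\le F(\by)+\bv^\top\nabla F(\by)+\frac L2\|\bv\|^2.
\end{equation}
\end{assumption}

As in \cite[Eqs.~(29)--(30)]{wen}, the gradient on a sensed sample is modeled by
its first-order expansion about the clean sample. With
$\bH_{k,i}^{(t)}=\bH(\bw^{(t)};\bx_{k,i}^{(t)})$, this is
\begin{equation}\label{eq:linear}
\hat\bg_{k,i}^{(t)}=\bg_{k,i}^{(t)}+\bH_{k,i}^{(t)}
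\Bigg(\bc_{k,i}^{(t)}+\frac{\bn_{k,i}^{(t)}}{\sqrt{P_{k,s}^{(t)}}}\Bigg).
\end{equation}
The system parameters enter the results through
\begin{equation}\label{eq:V}
V^{(t)}=\frac{\delta_u^2}{\eta^{(t)}}+\sum_{k=1}^K\frac{b_k^{(t)}}{(b^{(t)})^2}
\bigg[\sigma^2+A^2\Big(\delta_{k,c}^2+\frac{\delta_s^2}{P_{k,s}^{(t)}}\Big)\bigg].
\end{equation}

\subsection{Loss Degradation in One Round}

\begin{lemma}[Cost of the Errors]\label{lem:round}
Under Assumptions \ref{as:H}--\ref{as:smooth}, a training round compares with an
exact gradient step as follows:
\begin{equation}\label{eq:round}
\E_t F(\bw^{(t+1)})\le F(\bw^{(t)}-\alpha\bg^{(t)})+\frac{L\alpha^2}{2}V^{(t)}.
\end{equation}
\end{lemma}

\begin{proof}
For a fixed point $\by$ and a zero-mean random vector $\bz$, averaging
\eqref{eq:smooth} with $\bv=-\alpha\bz$ gives
\begin{equation}\label{eq:rule}
\E F(\by-\alpha\bz)\le F(\by)+\frac{L\alpha^2}{2}\E\|\bz\|^2.
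\end{equation}

Fix the rounds before $t$ and omit the index $t$. By \eqref{eq:agg} and
\eqref{eq:linear}, $\tilde\bg=\bg+\bz_1+\dots+\bz_m$, where the errors $\bz_j$
are listed row by row below. Each of the first three rows stands for one error
per sample $(k,i)$.
\[
\renewcommand{\arraystretch}{1.25}
\begin{array}{c|c|c}
\text{error }\bz_j&\text{its draw}&\text{bound on }\E\|\bz_j\|^2\\ \hline
(\bg_{k,i}-\bg)/b&\bx_{k,i}&\sigma^2/b^2\\
\bH_{k,i}\bc_{k,i}/b&\bc_{k,i}&A^2\delta_{k,c}^2/b^2\\
\bH_{k,i}\bn_{k,i}/(b\sqrt{P_{k,s}})&\bn_{k,i}&A^2\delta_s^2/(b^2P_{k,s})\\
\bn_u/\sqrt\eta&\bn_u&\delta_u^2/\eta
\end{array}
\]
The bounds are immediate from Assumptions \ref{as:H} and \ref{as:g}, and they add
up to $V$.

Put $\by_j=\bw-\alpha(\bg+\bz_1+\dots+\bz_j)$. Given the draws of
$\bz_1,\dots,\bz_{j-1}$, the point $\by_{j-1}$ is fixed and $\bz_j$ has zero
mean; note that the draws of the first row fix every $\bH_{k,i}$. Applying
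\eqref{eq:rule} and then averaging over those draws, we get
\begin{equation}\label{eq:chain}
\E F(\by_j)\le\E F(\by_{j-1})+\frac{L\alpha^2}{2}\E\|\bz_j\|^2.
\end{equation}
Since $\by_0=\bw-\alpha\bg$ and $\by_m$ is the next iterate, chaining
\eqref{eq:chain} over $j=1,\dots,m$ proves \eqref{eq:round}.
\end{proof}

\subsection{Convergence Theorem}

\begin{theorem}[Wen \emph{et al.} \cite{wen}]\label{thm:main}
Let Assumptions \ref{as:H}--\ref{as:smooth} hold, let $T\ge1$, and set
$\alpha=1/(\sqrt T L)$. Then
\begin{equation}\label{eq:main}
R_T:=\frac1T\sum_{t=0}^{T-1}\E\|\bg^{(t)}\|^2
\le\frac{G_T}{2-T^{-1/2}}\le G_T,
\end{equation}
where
\begin{equation}\label{eq:G}
G_T=\frac{2L}{\sqrt T}\big[F(\bw^{(0)})-F^*\big]
+\frac1{T\sqrt T}\sum_{t=0}^{T-1}V^{(t)}.
\end{equation}
Moreover, $G_T\to0$ if and only if $\sum_{t<T}V^{(t)}=o(T^{3/2})$. In particular,
if the powers $\eta^{(t)}$ and $P_{k,s}^{(t)}$ are bounded away from zero, then
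$R_T\le G_T=O(T^{-1/2})$.
\end{theorem}

\begin{proof}
Bounding the exact gradient step in \eqref{eq:round} by \eqref{eq:smooth} gives
\begin{equation}\label{eq:descent}
\E_tF(\bw^{(t+1)})+\frac{2-T^{-1/2}}{2L\sqrt T}\|\bg^{(t)}\|^2
\le F(\bw^{(t)})+\frac{V^{(t)}}{2LT}.
\end{equation}
Take expectations, which are finite by induction on $t$ because $F\ge F^*$, and
sum over $t$:
\[
\frac{2-T^{-1/2}}{2L\sqrt T}\,TR_T
\le F(\bw^{(0)})-F^*+\frac1{2LT}\sum_{t=0}^{T-1}V^{(t)}.
\]
Multiplying by $2L/\sqrt T$ yields \eqref{eq:main}. The remaining claims are read
off from \eqref{eq:G}, since $V^{(t)}$ is bounded when the powers are bounded
away from zero.
\end{proof}

Inequality \eqref{eq:descent} is exactly the per-round bound on which the
resource allocation of \cite{wen} rests. The extra factor $2-T^{-1/2}$ in
\eqref{eq:main} is not new; it comes from not rounding the descent coefficient,
as in \cite[Eq.~(2.11)]{gl}.

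\begin{remark}[What Has Been Removed]
The earlier proofs apply \eqref{eq:smooth} to the whole update. This creates the
term $\|\bg+\sum_j\bz_j\|^2$, which must then be taken apart again: a
bias--variance decomposition separates $\bg$ from the errors, and a variance
lemma separates the errors from each other. The chain \eqref{eq:chain} never
creates this term.

Nor is the variance lemma hidden in the chain. Suppose that Assumptions
\ref{as:g} and \ref{as:smooth} are stated with the maximum norm. As
$\|\cdot\|_\infty\le\|\cdot\|$, the same proof, with the errors measured in that
norm, still gives \eqref{eq:main}. Yet the corresponding variance bound
$\E\|\tilde\bg-\bg\|_\infty^2\le V$ is false. Following
\cite[Example~1.2]{dgvw}, take $b=2$, deviations $\bg_{k,i}-\bg$ uniform on
$\{-1,1\}^N$ with $N\ge2$, and no clutter or noise. Then $V=1/2$, whereas
$\E\|\tilde\bg-\bg\|_\infty^2=1-2^{-N}$.
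\end{remark}

\section{Scope of the Convergence Theorem}\label{sec:scope}

This section checks that Theorem~\ref{thm:main} gives up nothing relative to
\cite{wen}.

\subsection{Form of the Statement}

The theorem is printed in \cite{wen} as
$\lim_{T\to\infty}\frac1T\sum_{t<T}\|\bg^{(t)}\|^2\le G_T$ together with
$G_T\to0$. Its proof derives the bound for each finite $T$, and omits the
expectation sign along the way. Theorem~\ref{thm:main} restores the expectation
and contains both the finite-$T$ bound and the limit. The claim $G_T\to0$ needs
some condition on the powers, as $\eta^{(t)}=1/(t+1)$ with $\delta_u>0$ shows,
and the condition given above is necessary and sufficient.

\subsection{Effects of Dependent Errors}\label{sec:dependent}

\subsubsection{Uncorrelated Errors}
Suppose only that, given the earlier rounds, the errors $\bz_j$ have zero mean,
obey the bounds in the table, and have vanishing cross terms. This is what the
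calculation in \cite{wen} uses. The hypothesis then directly gives
$\E_t\|\sum_j\bz_j\|^2\le V^{(t)}$, so a single application of \eqref{eq:rule} to
the sum yields \eqref{eq:round}. Theorem~\ref{thm:main} holds unchanged.

\subsubsection{Shared Clutter and Sensing Noise}
In \cite{wen}, the clutter is written without a sample index, and the sensing
noise without a sample or device index. If they are literally shared within a
round, merge the errors that share a draw and bound each merged error by the
triangle inequality. The same proof then applies with $V$ replaced by
\[
\frac{\delta_u^2}{\eta}+\frac{\sigma^2}{b}
+A^2\sum_{k=1}^K\frac{b_k^2\delta_{k,c}^2}{b^2}
+A^2\delta_s^2\bigg(\sum_{k=1}^K\frac{b_k}{b\sqrt{P_{k,s}}}\bigg)^2.
\]
Hence $R_T\to0$ still holds when the powers are bounded away from zero. The
finite-$T$ bound with the original $G_T$, however, is false under this reading,
as shown next.

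\subsection{Tightness and Necessity}

\begin{proposition}\label{prop:examples}
For each statement below there is an instance with $K=N=1$, Gaussian clutter and
noise, and constant batch size and powers, which satisfies Assumptions
\ref{as:H}--\ref{as:smooth} and for which the statement holds.
\begin{enumerate}
\item $R_T/G_T\to1/2$, so the first inequality in \eqref{eq:main} is
asymptotically tight.
\item For each $T\ge2$, $\frac1T\sum_{t<T}\|\bg^{(t)}\|^2>G_T$ with positive
probability.
\item If the clutter is shared within a batch, then $R_T>G_T$ for all large $T$.
\item If \eqref{eq:linear} is replaced by the exact gradient
$\nabla_\bw f(\bw^{(t)};\hat\bx_{k,i}^{(t)})$, then $\liminf_T R_T>0$ although
$G_T\to0$.
\end{enumerate}
\end{proposition}

\begin{proof}
See the Appendix.
\end{proof}

By the last item, the theorem is inherently a statement about the first-order
model. This reflects the known fact that noise on the inputs changes the
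objective being minimized \cite{bishop}.

\section{Conclusion}

This paper reproved the convergence theorem for ISCC-based Air-FEEL by charging
each sampling, sensing, and channel error directly to the loss. The proof uses
only the smoothness inequality, the second moments of the individual errors, and
summation. Since Lemma~\ref{lem:round} treats the errors separately, a further
impairment with conditional mean zero, such as unbiased quantization at the
server, would only add a row to its table.

\appendix[Proof of Proposition \ref{prop:examples}]

All instances have scalar data, $L=A=1$, $w^{(0)}=0$, and $F(w)=F^*+w^2/2$.
Thus $g^{(t)}=w^{(t)}$, $\alpha=T^{-1/2}$, and $G_T=V/\sqrt T$, where $V>0$ is the
constant value of \eqref{eq:V}. We use the estimate
\begin{equation}\label{eq:geom}
\frac1T\sum_{t=0}^{T-1}(1-\alpha)^{2t}\le\frac1T\sum_{t=0}^{T-1}(1-\alpha)^t
\le\frac1{\alpha T}=\frac1{\sqrt T}.
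\end{equation}

For items 1)--3), let $f(w;x)=(w-x)^2/2$ and $x\sim\mathcal N(0,\sigma^2)$. The
update is $w^{(t+1)}=(1-\alpha)w^{(t)}+\alpha e^{(t)}$, where the $e^{(t)}$ are
independent zero-mean Gaussian variables with a common variance $U>0$. Therefore
\[
\E(w^{(t)})^2=\frac{\alpha U}{2-\alpha}\big[1-(1-\alpha)^{2t}\big],
\]
and \eqref{eq:geom} gives $R_T/G_T\to U/(2V)$. With independent draws, $U=V$,
which proves 1). In the same instance, $g^{(1)}=\alpha e^{(0)}$ is a nondegenerate
Gaussian variable and hence unbounded, which proves 2). With shared clutter,
$b=3$, and $\sigma=\delta_s=\delta_u=0$, we have $U=\delta_{1,c}^2=3V$. The limit
is then $3/2$, which proves 3).

For item 4), let $f(w;x)=w^2/2+w(\cos x-1)$, so that $|H|=|\sin x|\le1$. Let the
clean sample be $0$, let $b=1$, and let the only distortion be the clutter
$c^{(t)}\sim\mathcal N(0,1)$. Then $V=1$ and $G_T\to0$. The exact gradient gives
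\[
w^{(t+1)}=(1-\alpha)w^{(t)}+\alpha\big(1-\cos c^{(t)}\big),
\]
so $\E w^{(t)}=\mu[1-(1-\alpha)^t]$ with $\mu=1-e^{-1/2}>0$. It follows that
$\E(w^{(t)})^2\ge(\E w^{(t)})^2\ge\mu^2[1-2(1-\alpha)^t]$. By \eqref{eq:geom},
$R_T\ge\mu^2(1-2/\sqrt T)$, which proves 4). \hfill$\square$

\end{document}
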